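\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\order}{\mathcal O}
\newcommand{\Lhat}{\widehat L}
\newcommand{\lbar}{\bar\ell}
\DontPrintSemicolon

\title{How Fresh Must Bandit Feedback Be?\\
Tight Second-Order Path-Length Regret with Batches and Delays}
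\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang} showed that the recent-arm-biased algorithm of \citet{bllw} has
regret $\otil(K+\sqrt{Kq})$ on oblivious $K$-armed loss sequences with
second-order path length at most $q$. That algorithm acts on each loss in the
very next round. We determine how far this requirement can be relaxed. If the
feedback of $T$ rounds is collected in $B$ batches, even at adaptive and random
times, every algorithm has regret
\[
 \Omega\Bigl(K+T/B+\min\Bigl\{\sqrt{KT},\ \sqrt{Kq}+K^{3/4}q^{1/4}\sqrt{T/B}\Bigr\}\Bigr).
\]
We match this bound up to logarithmic factors without knowing $q$. For
$K\le q\ll T$, it follows that keeping the $\sqrt{Kq}$ rate takes about
$T\sqrt{K/q}$ batches. Up to logarithmic factors, this is the frequency at
which the recent-arm bias intervenes. The same construction gives the minimax
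regret under fixed delays, variable delays and prescribed batch grids, for
every path-length order between one and two.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{auer}, a learner picks one
of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Regret of
order $\sqrt{KT}$ is unavoidable in the worst case, but much less is possible
when the loss vectors $\ell_t\in[0,1]^K$ move slowly. Movement is measured by
the path lengths
\[
 Q_{\infty,r}\triangleq\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^r,
 \qquad 1\le r\le2.
\]
Improving on \citet{weiluo}, \citet{bllw} obtained regret
$\otil(K+\sqrt{KQ_{\infty,1}})$. Recently, \citet{zhang} proved that the same
algorithm achieves $\otil(K+\sqrt{KQ_{\infty,2}})$ against an oblivious
adversary.

That algorithm uses feedback in two ways. Mirror descent slowly learns which arm
is best. In addition, when the algorithm is tuned for $Q_{\infty,2}\le q$, it
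moves a probability of about $\sqrt{K/q}$ to the arm it has just played, with
more weight if the loss was small. The profit from this reaction pays for the
variance of mirror descent. It is available only while the observation is still
current.

In many applications feedback is late or comes in batches. For worst-case
regret, a delay of $d$ rounds adds only $\otil(\sqrt{dT})$, with no polynomial
dependence on $K$ \citep{cgmm,zimmert}. One may hope for a similar extension of
the second-order guarantee. With $B$ batches, the sum of the known lower bounds
is $K+\sqrt{Kq}+T/B$, so we ask:

\begin{center}
\emph{Is $\otil(K+\sqrt{Kq}+T/B)$ regret achievable with $B$ batches?\\
If not, how often must a learner react to fresh feedback?}
\end{center}

\paragraph{Contributions.}
The answer to the first question is no. In Section~\ref{sec:lower} we prove a
lower bound that contains the new term $K^{3/4}q^{1/4}\sqrt{T/B}$ and loses no
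logarithmic factor. For example, if $q=T/B=K$ and $T\ge K^2$, the regret is
$\Omega(K^{3/2})$ rather than $\otil(K)$. With $B\le\sqrt{Kq}$ batches,
smoothness gives no improvement over $\sqrt{KT}$ at all.

The construction also shows that the recent-arm bias has the right size
(Corollary~\ref{cor:react}). An algorithm with regret $\order(\sqrt{Kq})$ must
consult feedback that is $\order(1)$ rounds old in an $\Omega(\sqrt{K/q})$
fraction of the rounds, even if all older feedback is free. This is $K$ times
more often than the $T/B$ bound suggests.

Section~\ref{sec:upper} gives a matching algorithm, and
Section~\ref{sec:other} treats prescribed grids and variable delays.
Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Feedback & Minimax regret, up to logarithmic factors\\
\midrule
immediate \citep{zhang} & $K+\sqrt{Kq}$\\[2pt]
$B$ batches, chosen online &
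$K+T/B+\min\{\sqrt{KT},\ \sqrt{Kq}+K^{3/4}q^{1/4}\sqrt{T/B}\}$\\[2pt]
delay $d$, or $T/d$ prescribed batches & $K+\sqrt{(K+d)\min\{T,d^2q\}}$\\[2pt]
total extra delay $D\le T^2$ &
$K+\sqrt D+\min\{\sqrt{KT},\ \sqrt{Kq}+K^{1/2}q^{1/6}D^{1/3}\}$\\
\bottomrule
\end{tabular}
\caption{Rates for oblivious sequences with $Q_{\infty,2}\le q$, where
$1\le q\le T$ and $K\le T$.}
\label{tab:rates}
\end{table}

\paragraph{Related work.}
\citet{ekmm} introduced batched adversarial bandits. They found the worst-case
rate $\sqrt{T(K+T/B)}$, up to logarithmic factors, for predetermined batch
sizes, and an $\Omega(T/B)$ lower bound for adaptive ones. \citet{qiaowu} study
batches imposed by an adversary. Worst-case bounds for delayed bandits are due
to \citet{cgmm} and \citet{zimmert}. Under full information, \citet{flaspohler}
and \citet{hsieh} combine optimism with delay, and the latter give
variation-dependent upper and lower bounds. We know of no earlier path-length
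bounds for batched or delayed bandits beyond generic reductions. Running $d$
interleaved copies \citep{wo} of the algorithm in \citep{zhang} gives
$\otil(Kd+d^{3/2}\sqrt{Kq})$, which Table~\ref{tab:rates} shows to be
suboptimal.

Our proofs use several earlier ideas. The lower bound starts from the planted
arm of \citet{auer} and from repeating a loss over a block
\citep{wo}. We smooth the blocks and scatter them at random so that the
learner's schedule misses them. The algorithm uses the log-barrier plus entropy
regularizer of \citet{bcl} and \citet{bllw}. Paying for variance by replaying a
recent arm comes from \citet{bllw}, and its second-order form from
\citet{zhang}. \citet{bhaskara} pay for stability by taking the better of two
independent samples. In the setting of switching costs, \citet{gan} cancels the
correlation terms caused by blocking through loss-dependent detours at random
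times. Our long replay serves the same purpose.

\section{Notation and Problem Setting}

\paragraph{Notation.}
Let $[K]=\{1,\dots,K\}$, let $\Delta_K$ be the simplex, and let $e_i$ be its
vertices. For $x\in\Delta_K$ and $u,v\in\mathbb R^K$, $\Cov_x(u,v)$ is the
covariance of $u_i$ and $v_i$ under $i\sim x$, and $\Var_x(u)=\Cov_x(u,u)$. The
Bregman divergence of $\Psi$ is $D_\Psi$. Throughout, $2\le K\le T$,
$1\le q\le T$, $1\le r\le2$, and $\Lambda\triangleq\ln(KT)$. All hidden
constants are absolute.

\paragraph{Problem setting.}
The vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play. In round $t$
the learner plays an arm $I_t$ and incurs $\ell_{t,I_t}$. Its regret is
\[
 \Reg_T\triangleq\max_{i\in[K]}\E\Bigl[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Bigr].
\]
A sequence is \emph{admissible} if $Q_{\infty,r}\le q$.

One protocol, with parameters $d,B\in[T]$, covers both delays and batches. The
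loss incurred in round $t$ is revealed just before round $t+d$. In addition,
before any round the learner may \emph{refresh}, which reveals all the losses it
has incurred so far. It may refresh at most $B-1$ times, and it decides when
using its randomness and the feedback already revealed. Thus $d=1$ is the
ordinary protocol, $B=1$ is pure delay, and $d=T$ is pure batching. We put
$\tau\triangleq T/B$ and define
\begin{gather*}
 n(w)\triangleq\min\{T,w^rq\},\qquad
 \Phi(w)\triangleq\sqrt{(K+w)\,n(w)},\\
 \Gamma(\tau)\triangleq\tau+\min\Bigl\{\sqrt{KT},\
 \sqrt{Kq}+(K^{r+1}\tau^rq)^{1/(r+2)}\Bigr\}.
\end{gather*}
For $w\in[T]$ we have $w\le n(w)$, and therefore
\begin{equation}
 \Phi(w)\le\sqrt2\,\max\{K,n(w)\}.\label{eq:phi}
\end{equation}

\paragraph{The additive term.}
The following standard fact accounts for the term $K$ in all our rates.

\begin{proposition}\label{prop:K}
Every algorithm has regret at least $(K-1)/2$ on some constant loss sequence.
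\end{proposition}

\begin{proof}
Give a uniformly random arm loss $0$ and all other arms loss $1$. Fix the
learner's random seed. Until it first plays the good arm, the learner acts as it
does on the all-ones sequence, where it tries at most one new arm per round. The
mean number of rounds before this first play is thus at least
$(0+1+\dots+(K-1))/K$.
\end{proof}

\section{Lower Bound: Hiding Smooth Bumps from the Schedule}\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:lower}
For all $d,B\in[T]$ and every algorithm, there is an admissible sequence on
which
\[
 \Reg_T=\Omega\bigl(K+\min\{\Phi(d),\Gamma(T/B)\}\bigr).
\]
\end{theorem}

Since $\Phi(T)\ge T$ and $\Gamma(T)\ge T$, while both functions are
$\order(T)$, the bound is $\Omega(K+\Gamma(T/B))$ for pure batching and
$\Omega(K+\Phi(d))$ for pure delay. The construction also tells us what any
algorithm with the guarantee of \citet{zhang} must do.

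\begin{corollary}\label{cor:react}
Let $r=2$, $q\ge K$, $C\ge1$, $w=\lceil2560C\rceil$ and $T\ge w^2q$. Suppose an
algorithm has $\Reg_T\le C\sqrt{Kq}$ on every admissible sequence.
\begin{enumerate}
\item[(a)] If $d\ge w$, then on some admissible sequence its expected number of
refreshes is at least $Cw^{-3}\,T\sqrt{K/q}$.
\item[(b)] If it runs in the ordinary protocol, draws $I_t\sim p_t$, and always
has $\|p_{t+1}-p_t\|_1\le\varepsilon$, then
$\varepsilon\ge Cw^{-3}\sqrt{K/q}$.
\end{enumerate}
\end{corollary}

For comparison, the bias parameter in \citep{zhang} is
$\order(\sqrt{K\Lambda/q})$. Theorem~\ref{thm:upper} will show that
$\lceil T\sqrt{K/q}\rceil$ batches do suffice for regret $\otil(\sqrt{Kq})$.

\subsection{The construction and its analysis}

The standard lower bound spends the budget $q$ on $q$ rounds of independent
noise. A bump that rises and falls over $w$ rounds costs only $w^{1-r}$, so the
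same budget buys $w^rq$ noisy rounds. With immediate feedback this does not help
the adversary, because the learner exploits each bump while it lasts. With stale
feedback, the learner can do so only by refreshing inside the bump. We place the
bumps at random so that it has to guess where they are.

Fix $w\in[T]$ and write $n=n(w)$. Set
\[
 M=\lfloor T/w\rfloor,\qquad N=\lfloor n/w\rfloor,\qquad \rho=N/M,\qquad
 \delta=\frac1{10}\min\Bigl\{1,\sqrt{\frac{K}{N\min\{w,K\}}}\Bigr\}.
\]
Then $1\le N\le M$, $Nw\ge n/2$ and $\rho\le2n/T$. Divide the first $Mw$ rounds
into $M$ consecutive \emph{cells} of length $w$, and draw the losses as follows.
\begin{itemize}
\item Draw $i^\star\in[K]$ uniformly. Given $i^\star$, draw independent
Bernoulli variables $Y_{k,i}$ with means $\frac12-\delta\ind\{i=i^\star\}$, for
$k\in[M]$ and $i\in[K]$.
\item Go through the cells in order. If fewer than $N$ earlier cells are active,
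make cell $k$ \emph{active} with probability $\rho$, using a fresh coin.
Otherwise leave it inactive. Let $A_k$ indicate that cell $k$ is active.
\item If $t$ is the $u$th round of cell $k$, set
\[
 \ell_{t,i}=A_k\,h_u\,Y_{k,i},\qquad
 h_u\triangleq\frac{\min\{u,w+1-u\}}{2w}.
\]
All losses after the last cell are zero.
\end{itemize}
The mass of a bump is
$\mu\triangleq\sum_uh_u=\lfloor(w+1)^2/4\rfloor/(2w)\in[w/8,w/2]$.

\paragraph{Step 1: check the budget.}

\begin{lemma}\label{lem:budget}
Every sequence produced is admissible, and remains so if zero-loss rounds are
inserted before, between or after the cells. Moreover, $\E\sum_kA_k\ge N/2$.
\end{lemma}

\begin{proof}
Every increment has norm at most $1/(2w)$. This includes increments at cell
boundaries, since $h_1=h_w=1/(2w)$. At most $N(w+1)\le2Nw$ increments are
nonzero. Hence $Q_{\infty,r}\le2Nw(2w)^{-r}\le nw^{-r}\le q$.

The number of active cells is $\min\{N,X\}$, where $X\sim\mathrm{Bin}(M,\rho)$
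has mean $N$. Its expectation is
$N-\frac12\E|X-N|\ge N-\frac12\sqrt N\ge N/2$.
\end{proof}

\paragraph{Step 2: bound the regret of decisions made before the cell.}
Fix any learner, possibly one with immediate feedback. A \emph{plan} is a
sequence $\pi_t\in\Delta_K$ in which each $\pi_t$ is a function of the learner's
random seed and of the losses it incurred before the cell containing $t$.

\begin{lemma}\label{lem:plan}
Every plan satisfies
\[
 \E\sum_t\inner{\pi_t-e_{i^\star}}{\ell_t}\ge\frac1{1280}\min\{n,\Phi(w)\}.
\]
\end{lemma}

\begin{proof}
Let the transcript consist of the seed, the indicators $A_k$, and the incurred
losses. Let $\Prob_i$ be its law given $i^\star=i$, and $\Prob_0$ its law when
all $Y_{k,j}$ have mean $\frac12$. Define
\[
 Z_i=\sum_{k=1}^MA_k\sum_{u=1}^wh_u\bigl(1-\pi_{(k-1)w+u,\,i}\bigr)\in[0,N\mu].
\]
Given $i^\star=i$, the vector $Y_k$ is independent of $A_k$ and of the plan for
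cell $k$. The expectation in the statement therefore equals
$\frac\delta K\sum_i\E_iZ_i$. Since $\sum_iZ_i=(K-1)\mu\sum_kA_k$,
Lemma~\ref{lem:budget} gives $\frac1K\sum_i\E_0Z_i\ge N\mu/4$.

The relative entropy from $\mathrm{Ber}(\frac12)$ to
$\mathrm{Ber}(\frac12-\delta)$ is $-\frac12\ln(1-4\delta^2)\le3\delta^2$. By the
chain rule, $\mathrm{KL}(\Prob_0\|\Prob_i)$ is at most $3\delta^2$ times the
$\Prob_0$-expected number of active cells in which arm $i$ is played. At most
$\min\{w,K\}$ distinct arms are played in a cell. By Pinsker's and Jensen's
inequalities,
\[
 \frac1K\sum_i\mathrm{TV}(\Prob_0,\Prob_i)
 \le\sqrt{\frac{3\delta^2N\min\{w,K\}}{2K}}\le\sqrt{\frac3{200}}<\frac18.
\]
Each $Z_i$ is a function of the transcript, so
$\frac1K\sum_i\E_iZ_i\ge N\mu/8$. Finally,
\[
 \frac{\delta N\mu}8\ge\frac{\delta Nw}{64}
 =\frac1{640}\min\Bigl\{Nw,\sqrt{Nw\max\{K,w\}}\Bigr\}.
\]
The claim follows from $Nw\ge n/2$ and $\max\{K,w\}\ge(K+w)/2$.
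\end{proof}

\paragraph{Step 3: bound the value of a refresh.}
Call a refresh \emph{interior} if it occurs between two rounds of the same cell.
Let $F$ be the number of interior refreshes. Note that $F=0$ when $w=1$.

\begin{lemma}\label{lem:refresh}
If $w\le d$, every algorithm satisfies
\begin{equation}
 \E\sum_t(\ell_{t,I_t}-\ell_{t,i^\star})
 \ge\frac1{1280}\min\{n,\Phi(w)\}-\frac{wn}T\,\E F.\label{eq:tradeoff}
\end{equation}
\end{lemma}

\begin{proof}
Let $F_k$ indicate that cell $k$ contains an interior refresh. Since $w\le d$,
the learner receives no loss from cell $k$ during that cell until its first
interior refresh there. Everything it does up to and including the decision to
make that refresh is thus determined by its seed and its losses in earlier
cells. In particular, so is $F_k$. The coin for cell $k$ is independent of these
data, so $\E[A_kF_k]\le\rho\,\E F_k$.

For $t$ in cell $k$, put $\pi_t=e_{I_t}$ if $F_k=0$, and $\pi_t=e_1$ otherwise.
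By the previous paragraph this is a plan. Its loss in cell $k$ exceeds that of
the learner by at most $\mu A_kF_k$. The total expected excess is at most
$\mu\rho\,\E F\le(wn/T)\E F$. Now apply Lemma~\ref{lem:plan}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:react}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the worst regret of the algorithm over admissible sequences. It is at
least the left side of \eqref{eq:tradeoff}. Put $c=1/5120$, and call $w\in[d]$
\emph{safe} if $w=1$ or $w\,n(w)\le c\tau\Phi(w)$.

We claim that $R=\Omega(K+\Phi(w))$ for every safe $w$. If $n(w)<K$, this follows
from \eqref{eq:phi} and Proposition~\ref{prop:K}. Otherwise \eqref{eq:phi} gives
$\min\{n(w),\Phi(w)\}\ge\Phi(w)/2$. As $F\le T/\tau$, and $F=0$ if $w=1$,
inequality \eqref{eq:tradeoff} gives $R\ge\Phi(w)/2560-c\Phi(w)=c\Phi(w)$.
Proposition~\ref{prop:K} again supplies the term $K$.

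Let $w$ be the largest safe integer. If $w=d$, we are done. Otherwise $v=w+1$ is
unsafe, and $\Phi(v)\le\sqrt8\,\Phi(w)$. It remains to show that
$\Phi(v)=\Omega(\Gamma(\tau))$. First,
\[
 \Phi(v)^2\ge v\,n(v)>c\tau\Phi(v),
\]
so $\Phi(v)>c\tau$. If $n(v)=T$, then also $\Phi(v)\ge\sqrt{KT}$, which suffices.
If $n(v)=v^rq$, then $\Phi(v)\ge\sqrt{Kq}$. In this case we also use
$n(v)\le\Phi(v)^2/K$ to get
\[
 \bigl(c\tau\Phi(v)\bigr)^r<\bigl(v\,n(v)\bigr)^r=\frac{n(v)^{r+1}}q
 \le\frac{\Phi(v)^{2r+2}}{K^{r+1}q}.
\]
Hence $\Phi(v)^{r+2}>c^rK^{r+1}\tau^rq$, which gives the remaining term of
$\Gamma(\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:react}]
Here $n=w^2q$, so
$\frac1{1280}\min\{n,\Phi(w)\}\ge\frac{w}{1280}\sqrt{Kq}\ge2C\sqrt{Kq}$. For (a),
inequality \eqref{eq:tradeoff} gives $w^3q\,\E F/T\ge C\sqrt{Kq}$.

For (b), let $\pi_t$ be the sampling distribution in the first round of the cell
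containing $t$. This is a plan. We have
$|\inner{p_t-\pi_t}{\ell_t}|\le w\varepsilon$ in every round, and at most $n$
rounds have a nonzero loss. Lemma~\ref{lem:plan} gives
$w^3q\varepsilon\ge C\sqrt{Kq}$.
\end{proof}

\section{Matching Upper Bound: Replaying at Two Time Scales}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight for all parameters.

\begin{theorem}\label{thm:upper}
The following hold on every admissible sequence.
\begin{enumerate}
\item[(a)] With $B$ batches, an algorithm that knows neither $q$ nor $r$ has
$\Reg_T=\order\bigl(\Lambda^2(K+\Gamma(T/B))\bigr)$.
\item[(b)] With delay $d$ and no refreshes, an algorithm that knows $q$ and $r$
has $\Reg_T=\order\bigl(\Lambda^2(K+\Phi(d))\bigr)$.
\end{enumerate}
Consequently, the minimax regret is
$\widetilde\Theta(K+\min\{\Phi(d),\Gamma(T/B)\})$.
\end{theorem}

We call rounds $2k-1$ and $2k$ together \emph{step} $k$, and write
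$\lbar_k=(\ell_{2k-1}+\ell_{2k})/2$. An \emph{epoch} consists of $m$ consecutive
steps and is divided into \emph{windows} of $2w$ steps. The fewer than $2m$
rounds after the last full epoch are played arbitrarily. During an epoch the
algorithm holds a distribution $x$ fixed and uses two basic moves.
\begin{itemize}
\item To \emph{sample} in step $k$, draw $a_k,b_k\sim x$ independently and play
them in this order. Set $g_k=\ell_{2k-1,a_k}-\ell_{2k,b_k}$.
\item To \emph{replay} an earlier sampled step $s$ with strength
$\kappa\in[0,1]$, choose $a_s$ with probability $(1-\kappa g_s)/2$ and $b_s$
otherwise, and play the chosen arm twice. If $g_s$ is not yet available, use
strength $0$.
\end{itemize}
Mirror descent will incur two costs. One comes from the variance of sampling,
and the other from freezing $x$ for a whole epoch. A short replay pays for the
first, and a long replay pays for the second. What remains is the movement of
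the arms within the epoch,
\begin{equation}
 P_i\triangleq\sum_{s\in\mathcal S}(\lbar_{s+w,i}-\lbar_{s,i})^2
 +\sum_k(\ell_{2k,i}-\ell_{2k-1,i})^2\le2m.\label{eq:P}
\end{equation}
Here $k$ ranges over the epoch, and $\mathcal S$ is the set of steps in the first
halves of its windows.

\begin{algorithm}[H]
\caption{Mirror descent with short and long replays}\label{alg}
\KwIn{batch or delay mode; integers $w,m$ with $2w\mid m$;
$\alpha\le\frac1{4\Lambda}$; $\gamma\le\min\{\frac\alpha{64},\frac1{128m}\}$}
Set $\theta=2w/m$ in batch mode and $\theta=1$ in delay mode; require
$4\alpha\le\theta$\;
Set $\eta=\alpha/64$, $\psi(y)=\eta^{-1}\ln(1/y)+\gamma^{-1}y\ln y$, and
$\Psi(x)=\sum_i\psi(x_i)$\;
Keep one iterate for odd epochs and one for even epochs, both initially
uniform\;
\For{each epoch, with current iterate $x$}{
 Set $\Lhat=0$ and run one of the following four routines, chosen uniformly\;
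 \textsc{Learn}: sample in every step and set
 $\Lhat=4\sum_kg_k(e_{a_k}/x_{a_k}-e_{b_k}/x_{b_k})$\;
 \textsc{Long}: draw a uniform step $s$; sample up to and including $s$, then
 replay $s$ in every later step with strength $128\gamma m$\;
 \textsc{Short}: select one uniform window (batch mode) or all windows (delay
 mode); in each step $k$ in the second half of a selected window, replay $k-w$
 with strength $4\alpha/\theta$; sample in all other steps\;
 \textsc{Measure}: draw $i\sim x$, play it throughout, and record $P_i$\;
 Before this iterate is next used, replace it by
 $x^+=\argmin_{y\in\Delta_K}\langle y,\Lhat\rangle+D_\Psi(y,x)$\;
}
\end{algorithm}

In batch mode the algorithm refreshes once per epoch. It does so after step $s$
in \textsc{Long}, at the middle of the selected window in \textsc{Short}, and at
the end of the epoch otherwise. Every replay then has its feedback.
\textsc{Measure} is needed only for tuning $\alpha$ without knowing $q$.

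\subsection{Analysis of Algorithm~\ref{alg}}

Fix an epoch and condition on all randomness of earlier epochs. With sums
ranging over the steps of the epoch, define
\[
 L=\sum_k\lbar_k,\qquad C_{s,k}=\Cov_x(\lbar_s,\lbar_k),\qquad
 V=\sum_kC_{k,k},\qquad U=\Var_x(L)=V+2\sum_{s<k}C_{s,k}.
\]
Let $G=\sum_k\sum_ix_i(\ell_{2k,i}-\ell_{2k-1,i})^2$ and
$W=\sum_{s\in\mathcal S}\Var_x(\lbar_{s+w}-\lbar_s)$. Then
$G+W\le\inner xP$.

\paragraph{Step 1: compute the profit from replays.}
Let $\mathcal N$ be the set of pairs of steps $s<k$ of the epoch for which a
replay of $s$ in step $k$ would lack its feedback. This set is deterministic in
delay mode, and we take it to be empty in batch mode. Define
\[
 \mathcal E=64\gamma\sum_{(s,k)\in\mathcal N}|C_{s,k}|
 +2\alpha\sum_{s:\,(s,s+w)\in\mathcal N}|C_{s,s+w}|.
\]

\begin{lemma}\label{lem:replay}
The expected loss in the epoch is at most
$2\inner xL-32\gamma(U-V)-\alpha(V-W)+\mathcal E$.
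\end{lemma}

\begin{proof}
A sampling or measuring step $k$ has expected loss $2\inner x{\lbar_k}$. Since
$a_s$ and $b_s$ are independent draws from $x$, a replay of $s$ in step $k$ has
expected loss
\begin{align*}
 \E\bigl[\lbar_{k,a_s}+\lbar_{k,b_s}-\kappa g_s(\lbar_{k,a_s}-\lbar_{k,b_s})\bigr]
 &=2\inner x{\lbar_k}-\kappa\Cov_x(\ell_{2s-1},\lbar_k)
 -\kappa\Cov_x(\ell_{2s},\lbar_k)\\
 &=2\inner x{\lbar_k}-2\kappa C_{s,k}.
\end{align*}
Suppose first that $\mathcal N$ is empty. \textsc{Long} uses a given source $s$
with probability $1/(4m)$, so it saves
$64\gamma\sum_{s<k}C_{s,k}=32\gamma(U-V)$. \textsc{Short} uses a given window
with probability $\theta/4$, so it saves
$2\alpha\sum_{s\in\mathcal S}C_{s,s+w}=\alpha(V-W)$. Removing the pairs in
$\mathcal N$ changes these savings by at most $\mathcal E$.
\end{proof}

\paragraph{Step 2: control the stability of mirror descent.}

\begin{lemma}\label{lem:stability}
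We have $\E\Lhat=2(L-\inner xL\ind)$ and
\[
 \E\bigl[\langle x-x^+,\Lhat\rangle-D_\Psi(x^+,x)\bigr]
 \le32\eta V+16\eta G+32\gamma U+2m/T.
\]
\end{lemma}

\begin{proof}
For a sampled step, the $i$th coordinate of
$g_k(e_{a_k}/x_{a_k}-e_{b_k}/x_{b_k})$ has mean
\[
 (\ell_{2k-1,i}-\inner x{\ell_{2k}})-(\inner x{\ell_{2k-1}}-\ell_{2k,i})
 =2(\lbar_{k,i}-\inner x{\lbar_k}).
\]
As \textsc{Learn} has probability $1/4$, this proves the first claim.

Let $H_i=\psi''(x_i)=1/(\eta x_i^2)+1/(\gamma x_i)$. For $y\in(0,1]$ and
$z\in\mathbb R$, we claim that
\begin{equation}
 (x_i-y)z-D_\psi(y,x_i)\le\frac{2z^2}{H_i}+|z|\,\ind\{|z|>x_iH_i/4\}.
 \label{eq:scalar}
\end{equation}
The left side is always at most $|z|$, so assume $|z|\le x_iH_i/4$. On
$(0,2x_i]$ we have $\psi''\ge H_i/4$. The left side is concave in $y>0$, and its
derivative at $2x_i$ is at most $|z|-x_iH_i/4\le0$. It is therefore maximized in
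$(0,2x_i]$. There it is at most $(x_i-y)z-H_i(y-x_i)^2/8\le2z^2/H_i$.

We apply \eqref{eq:scalar} with $y=x_i^+$ and $z=\Lhat_i$. Both terms on its
right vanish outside \textsc{Learn}, so condition on that routine. By
independence of $a_k$ and $b_k$,
\begin{align*}
 \E g_k^2&=\Var_x(\ell_{2k-1})+\Var_x(\ell_{2k})
 +\inner x{\ell_{2k}-\ell_{2k-1}}^2\\
 &=2C_{k,k}+\tfrac12\Var_x(\ell_{2k}-\ell_{2k-1})
 +\inner x{\ell_{2k}-\ell_{2k-1}}^2.
\end{align*}
Thus $\sum_k\E g_k^2\le2V+G$. The steps are independent and
$1/H_i\le\min\{\eta x_i^2,\gamma x_i\}$, so
\begin{equation}
 \sum_i\frac{\E\Lhat_i^2}{H_i}
 \le\eta\sum_ix_i^2\Var(\Lhat_i)+\gamma\sum_ix_i(\E\Lhat_i)^2
 \le32\eta(2V+G)+64\gamma U.\label{eq:quad}
\end{equation}

For the second term of \eqref{eq:scalar}, let $X_i\sim\mathrm{Bin}(2m,x_i)$ count
the plays of arm $i$. Then $|\Lhat_i|\le4X_i/x_i$. The event
$|\Lhat_i|>x_iH_i/4$ therefore implies
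\[
 X_i>\beta_i\triangleq\tfrac1{16}(1/\eta+x_i/\gamma)\ge16\Lambda+8mx_i.
\]
Let $X'\sim\mathrm{Bin}(2m-1,x_i)$, so that $\E e^{X'}\le e^{4mx_i}$. Then
\[
 \frac4{x_i}\E\bigl[X_i\ind\{X_i>\beta_i\}\bigr]=8m\,\Prob(1+X'>\beta_i)
 \le8m\,e^{1-16\Lambda}\le\frac{8m}{KT}.
\]
Sum this over $i$, add twice \eqref{eq:quad}, and multiply by the probability
$1/4$ of \textsc{Learn}.
\end{proof}

\paragraph{Step 3: cancel the variances and sum.}
For an arm $i$, let $u=(1-1/T)e_i+\ind/(KT)$. Comparing with $u$ instead of $e_i$
costs at most $1$ in total. From the uniform distribution, the initial divergence
to $u$ is at most $\Lambda(K/\eta+1/\gamma)$. The optimality of $x^+$ and the
three-point identity give
\[
 \langle x-u,\Lhat\rangle\le D_\Psi(u,x)-D_\Psi(u,x^+)
 +\langle x-x^+,\Lhat\rangle-D_\Psi(x^+,x).
\]
The left side has mean $2\inner{x-u}L$. When we insert
Lemmas~\ref{lem:replay} and~\ref{lem:stability}, the terms in $U$ cancel. Since
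$\eta=\alpha/64$, the expected regret of the epoch against $u$ is at most
\begin{equation}
 D_\Psi(u,x)-\E D_\Psi(u,x^+)+\alpha\inner xP+\frac{2m}T
 +\mathcal E-\Bigl(\frac\alpha2-32\gamma\Bigr)V.\label{eq:epoch}
\end{equation}
Note that $\alpha/2-32\gamma\ge0$. It remains to bound the total movement.

\begin{lemma}\label{lem:lag}
On an admissible sequence, the sum of $\|P\|_\infty$ over all epochs is at most
$3n(w)$.
\end{lemma}

\begin{proof}
By convexity, the first sums in \eqref{eq:P} contribute at most
$\frac12\sum_t\|\ell_{t+2w}-\ell_t\|_\infty^2$. Each summand is at most $1$.
By H\"older's inequality it is also at most
\[
 \|\ell_{t+2w}-\ell_t\|_\infty^r
 \le(2w)^{r-1}\sum_{j=t+1}^{t+2w}\|\ell_j-\ell_{j-1}\|_\infty^r.
\]
The total is at most $\frac12\min\{T,(2w)^rq\}\le2n(w)$. The second sums in
\eqref{eq:P} contribute at most $q\le n(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

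\begin{proof}[Proof of part (a)]
Use batch mode, with $m$ the power of two in $[2\tau,4\tau)$. There are at most
$\lfloor B/4\rfloor\le B-1$ epochs, so the refresh budget is respected.

Group the epochs into phases $j=0,1,\dots$. Phase $j$ restarts
Algorithm~\ref{alg} with
\[
 \alpha_j=\frac{2^{-j}}{4\Lambda},\qquad
 \gamma_j=\min\Bigl\{\frac{\alpha_j}{64},\frac1{128m}\Bigr\},
\]
and with $w_j$ the least power of two that is at least $\max\{1,2\alpha_jm\}$.
Then $2w_j\mid m$, $4\alpha_j\le\theta$, and $w_j\le\max\{1,16\alpha_j\tau\}$. The
phase ends once the values recorded by \textsc{Measure} during it sum to more
than $K/\alpha_j^2$.

Whether an epoch belongs to phase $j$ is decided before the epoch starts. We may
therefore sum \eqref{eq:epoch} over the phase, with $\mathcal E=0$, and the
divergences telescope for each of the two iterates. The value recorded in an
epoch, taken as zero outside \textsc{Measure}, has conditional mean
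$\inner xP/4$. The total recorded in the phase is at most $K/\alpha_j^2+2m$.
Hence the expected regret of phase $j$ against $u$ is at most
\[
 2\Lambda\Bigl(\frac{64K}{\alpha_j}+\frac1{\gamma_j}\Bigr)
 +4\alpha_j\Bigl(\frac K{\alpha_j^2}+2m\Bigr)+1
 =\order\Bigl(\frac{\Lambda K}{\alpha_j}+\Lambda\tau\Bigr).
\]

Let $R=K+\Gamma(\tau)-\tau$. Either $R^2\ge KT$, or both $R^2\ge Kq$ and
$R^{r+2}\ge K^{r+1}\tau^rq$. In either case, $\alpha_j\le K/R$ implies
\[
 n(w_j)\le\min\bigl\{T,\ q+256(K\tau/R)^rq\bigr\}\le257R^2/K.
\]
If $\alpha_j\le K/(28R)$, we thus have $3n(w_j)<K/\alpha_j^2$, and by
Lemma~\ref{lem:lag} phase $j$ never ends. Only $\order(\Lambda)$ phases can
therefore be reached, and over them $\sum_j1/\alpha_j=\order(\Lambda+R/K)$. The
regret is $\order(\Lambda^2K+\Lambda R+\Lambda^2\tau)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Use delay mode with
\[
 w=d,\qquad m=2d,\qquad
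 \alpha=\frac1{4\Lambda}\min\Bigl\{1,\sqrt{\frac{K+d}{n(d)}}\Bigr\},\qquad
 \gamma=\frac\alpha{128d}.
\]
The feedback of step $s$ is available by step $s+d$. Every update is therefore
ready in ti"me, and $\mathcal N$ contains only pairs with $k-s<d$. From
$|C_{s,k}|\le(C_{s,s}+C_{k,k})/2$ we get
\[
 \mathcal E\le64\gamma(d-1)V\le(\alpha/2-32\gamma)V.
\]
Summing \eqref{eq:epoch} and applying Lemma~\ref{lem:lag} gives
$\Reg_T=\order(\Lambda(K+d)/\alpha+\alpha\,n(d))$. Since $d\le\Phi(d)$, this is
$\order(\Lambda^2(K+\Phi(d)))$.
\end{proof}

\section{Prescribed Grids and Variable Delays}\label{s"ec:other}

The algorithm above refreshes at random times. If the grid of batches is instead
fixed in advance, the adversary can avoid it altogether, and $B$ batches are
worth no more than a delay of $T/B$.

\begin{proposition}\label{prop:grid}
If $d=T$ and the refresh times are chosen deterministically before play, the
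minimax regret over admissible sequences is
$\widetilde\Theta(K+\Phi(\lceil T/B\rceil))$.
\end{proposition}

\begin{proof}
An evenly spaced grid simulates delay $\lceil\tau\rceil$, so
Theorem~\ref{thm:upper}(b) gives the upper bound.

For the lower bound, take cells of length $w=\max\{1,\lfloor\tau/4\rfloor\}$.
Either $w=1$ or there are at least $4B$ cells. The cells with no interior refresh
therefore cover $T'\ge T/4$ rounds. Run the construction of
Section~\ref{sec:lower} on these cells, with horizon $T'$, and put zero losses
elsewhere. The learner's own actions then form a plan. Lemma~\ref{lem:plan},
whose proof does not use $K\le T$, gives regret $\Omega(\min\{n(w),\Phi(w)\})$.
Conclude with \eqref{eq:phi} and Proposition~\ref{prop:K}.
\end{proof}

For $K=2$, $r=2$ and $q=1$, the minimax regret with $B$ batches is thus about
$\min\{\tau^{3/2},\sqrt{\tau T}\}$ on a prescribed grid, and about $\tau$ when
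the batches are chosen online.

Finally, suppose there are no refreshes and the loss of round $t$ is revealed
just before round $t+d_t$. The adversary fixes the integers $d_t\ge1$ in advance,
subject to $\sum_t(d_t-1)\le D$. The learner knows $D$ but not the individual
delays. For worst-case regret, such delays add only $\order(\sqrt{D\log K})$
\citep{zimmert}. For path-length regret their cost depends polynomially on $K$.

\begin{theorem}\label{thm:variable}
Let $0\le D\le T^2$ and
$\nu=\min\bigl\{T,\max\{q,(qD^r)^{1/(r+1)}\}\bigr\}$. The minimax regret over
admissible sequences and such delays is
$\widetilde\Theta(K+\sqrt D+\sqrt{K\nu})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Run the construction with a horizon $T'\le T$ and constant
delay $w$, followed by zero losses with $d_t=1$. This is allowed if
$(w-1)T'\le D$, and Lemma~\ref{lem:refresh} applies with $F=0$. For $D\ge1$, the
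choice $w=T'=\lfloor\sqrt D\rfloor$ gives regret $\Omega(\sqrt D)$.

Next take $T'=\lfloor\nu\rfloor$ and $w=\lceil(T'/q)^{1/r}\rceil\le T'$, so that
$n=T'$. If $w>1$, then $q<T'\le(qD^r)^{1/(r+1)}$, and hence
$(w-1)T'\le(T')^{1+1/r}q^{-1/r}\le D$. The regret is
$\Omega(\min\{\nu,\sqrt{K\nu}\})$. Together with Proposition~\ref{prop:K}, this
gives $\Omega(K+\sqrt{K\nu})$.

\emph{Upper bound.} Use delay mode with
\begin{gather*}
 w=\max\bigl\{1,\lceil(D/q)^{1/(r+1)}\rceil\bigr\},\qquad
 m=2w\lceil1+\sqrt D/w\rceil,\\
 \alpha=\tfrac1{4\Lambda}\min\{1,\sqrt{K/\nu}\},\qquad
 \gamma=\min\bigl\{\tfrac\alpha{64},\tfrac1{128m}\bigr\}.
\end{gather*}
Then $m=\Theta(1+\sqrt D)$, $n(w)\le4\nu$ and $\min\{T,D/w\}\le\nu$.

Let $\sigma_s$ count the later steps that begin before $g_s$ is available. We have
$\sigma_s\le\max\{d_{2s-1},d_{2s}\}-1$, so $\sum_s\sigma_s\le D$. Since
$|C_{s,k}|\le1/4$, the sum of $\mathcal E$ over all epochs is at most
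\[
 16\gamma D+\tfrac\alpha2\,\bigl|\{s:\sigma_s\ge w\}\bigr|\le16\gamma D+\alpha\nu.
\]

In \textsc{Learn}, omit from $\Lhat$ every step whose feedback misses the update.
Such steps form a deterministic set and satisfy $\sigma_s>m$, so there are at
most $D/m$ of them. Lemma~\ref{lem:stability} holds with all sums restricted to
the retained steps. Omitting one step does not increase $V$ or $G$, changes $U$ by
at most $m/2$, and changes $2\inner{x-u}L$ by at most $2$. The omissions thus add
$\order(\gamma D+D/m)$ to the sum of \eqref{eq:epoch}. With Lemma~\ref{lem:lag},
\[
 \Reg_T=\order\Bigl(\frac{\Lambda K}\alpha+\Lambda m+\alpha\nu+\frac Dm\Bigr)
 =\order\bigl(\Lambda^2(K+\sqrt D+\sqrt{K\nu})\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

The second-order path-length guarantee relies on fresh feedback, and we have
determined how much it needs. For $K\le q\ll T$, about $T\sqrt{K/q}$ randomly
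timed batches are necessary and sufficient to keep the rate $\sqrt{Kq}$. With
fewer batches, or with delays, smooth bumps that the learner cannot react to
force the rates in Table~\ref{tab:rates}, and these rates are tight up to
logarithmic factors.

Three questions remain. Our upper and lower bounds differ by a factor of
$\order(\log^2(KT))$, and we do not know the exact logarithmic dependence. Our
upper bounds hold in expectation, and the random refreshes may make
high-probability bounds more expensive. Finally, the algorithm for variable delays
uses both $q$ and $D$, and it would be useful to adapt to the two simultaneously.

\end{document}
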